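# The Causal Survival Ratio in the Presence of Length-biased Sampling and Unrecorded Confounders: A Logistic Calendar-trend Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Prevalent cohorts under-represent short survivors, and may contain none of the subjects who die soon after onset. Existing nonparametric propensity score methods for such cohorts require that all confounders be recorded and that the shortest lifetimes can be sampled. We show that both requirements can be dropped when the use of treatment has changed over calendar time. We assume stationary incidence, independent censoring, and no calendar trend in the case mix or the potential lifetimes. The logit of the propensity score is the sum of a non-constant continuous trend and an unobserved index. The ratio of the counterfactual survival probabilities from onset is then identified at horizons within follow-up, without covariates or a hazard model.

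For a bounded index and a Lipschitz trend we determine the best exponent of convergence. It is $\lambda/2$, where $\lambda$ is an explicit ratio of elliptic integrals. When the trend and the range of the index are known, a weighted estimator attains the minimax rate $n^{-\lambda/2}$. When both are unknown apart from crude bounds, a single estimator has error $O_p(n^{-\lambda/2+\epsilon})$ at every fixed law, and no estimator has a better exponent at every law. This estimator also converges uniformly at a polynomial rate. The best uniform exponent for a wholly unknown trend is left open.

## 1. Introduction

A prevalent cohort consists of subjects who have a disease and are alive on a census date. When onsets occur at a constant rate, the so-called stationarity assumption, the cohort is a length-biased sample of the population of cases. If the disease takes time to be diagnosed, the earliest deaths are absent altogether. A treatment that kills frail patients quickly can then look beneficial among the survivors (Ray, 2003).

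Treatment in such studies is seldom randomized, so the treatment groups may also differ at onset. The propensity score (Rosenbaum & Rubin, 1983) corrects for recorded differences. In a prevalent cohort, however, the relevant covariates are those at onset, years before the investigator meets the subject, and some will not have been recorded.

Cheng & Wang (2012) estimate the population propensity score from prevalent cases through a proportional hazards model. Ertefaie, Asgharian & Stephens (2013) show that under stationarity a weighted logistic regression needs no hazard model; see also Ertefaie et al. (2015). Morenz, Wolock & Carone (2024) and Wang, Ying & Xu (2024) give nonparametric, doubly robust methods under covariate-dependent truncation and censoring. All these methods assume that every confounder is recorded. Those that use no hazard model also need every lifetime to have a positive chance of being sampled. Vansteelandt, Dukes & Martinussen (2018) treat truncation and unrecorded confounding together, using an instrument and an additive hazards model.

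We ask what can be learned with no hazard model, no recorded confounders and no short survivors. Ertefaie et al. (2013) assume that treatment is independent of the onset date, and in that case nothing can be learned about the survival ratio (Section 4). We retain their stationarity, censoring and logistic assumptions, but suppose that the use of treatment has drifted over calendar time in an unspecified way. The numbers of treated and untreated survivors from successive onset dates then trace an arc of an analytic curve. The intercepts of this curve are the numbers who would have survived had everyone, or no one, been treated (Theorem 1).

Our main result gives the precision with which the intercepts can be found when the unrecorded index is bounded and the trend is Lipschitz. The exponent is half a harmonic measure. It is the minimax exponent if the trend is known (Theorems 2 and 4). It is still attained, at every fixed law, if the trend is unknown, although the trend itself need not be identified (Theorem 3).

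Calendar time has long been used as an instrument (Cain et al., 2009; Ji et al., 2017). An instrument of limited range identifies an effect among compliers (Imbens & Angrist, 1994). Population effects are usually either bounded (Heckman & Vytlacil, 1999; Olivas-Martinez & Tchetgen Tchetgen, 2026) or extrapolated parametrically (Brinch, Mogstad & Wiswall, 2017). Our treatment model, with a bounded index, is the sensitivity model of Rosenbaum (1987). Fox et al. (2012) use analyticity to identify logit mixtures with a linear index, and Gaillac & Gautier (2022) obtain rates in random coefficient models with regressors of limited range. That harmonic measure governs analytic continuation is classical; see Demanet & Townsend (2019), Trefethen (2020) and, for Stieltjes functions, Grabovsky (2021). In those extrapolation problems the points at which the function is evaluated are known. Here they are not, and truncation hides even the proportion treated.

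## 2. Length-biased sampling with a calendar trend

### 2.1. Notation

Subjects are eligible if their onset occurred between $a_0$ and $a_1$ time units before the census, where $0\le a_0<a_1$. We choose the unit so that $a_1-a_0=1$. If $a_0>0$, no lifetime shorter than $a_0$ is ever sampled.

For a member of the target population, let $A^{pop}\in[a_0,a_1]$ be the time from onset to the census and $D^{pop}\in\{0,1\}$ the treatment received at onset. Let $T(0)$ and $T(1)$ be the potential lifetimes and $T^{pop}=T(D^{pop})$. The real variable $U$ is an unobserved index of the subject's characteristics.

The subject is recruited if $T^{pop}>A^{pop}$, an event of probability $p$. We write $(A,D,T)$ for $(A^{pop},D^{pop},T^{pop})$ conditioned on recruitment. With residual lifetime $R=T-A$ and residual censoring time $C$, let $Y=A+\min(R,C)$. The data are $n$ independent copies of $(A,D,Y)$ and the censoring indicator.

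Fix a horizon $t\ge a_1$. The parameter of interest is
$$
\theta=\frac{\mathrm{pr}\{T(1)>t\}}{\mathrm{pr}\{T(0)>t\}} .
$$
It refers to all cases, including those who could never be recruited. For a horizon in $(a_0,a_1)$, one applies the results to the subjects with $A\le t$.

We make the following assumptions.

* *A1.* The vector $\{U,T(0),T(1)\}$ is independent of $A^{pop}$.
* *A2.* Incidence is stationary, so that $A^{pop}$ is uniform on $[a_0,a_1]$.
* *A3.* The time $C$ is independent of $(A,D,T)$ and has a continuous survival function $S_C$.
* *A4.* For a continuous, non-constant function $\eta$,
$$
\operatorname{logit}\mathrm{pr}\{D^{pop}=1\mid A^{pop}=a,U,T(0),T(1)\}=\eta(a)+U .
$$
* *A5.* We have $\mathrm{pr}\{T(d)>t\}>0$ for $d=0,1$, and $\mathrm{pr}(Y-A>t-a_0)>0$.

In the usual logistic model $U=\alpha^\top X$. Here $X$ is not observed, and the joint law of $U$, $T(0)$ and $T(1)$ is not modelled.

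### 2.2. The survivors

Let $q_d(a)$ be the subdensity of $A$ on the event $\{D=d,T>t\}$, and let $q=(q_0,q_1)$. Put
$$
W_d=\frac{1(D=d,\,Y>t)}{S_C(t-A)} .
$$
By A3, for every bounded function $g$,
$$
E\{g(A)W_d\}=\int g(a)q_d(a)\,da. \tag{1}
$$
By A3 and A5, $S_C$ is identified on $[0,t-a_0]$, so $q$ is identified. We write $\hat W_d$ for $W_d$ with $S_C$ replaced by its Kaplan–Meier estimator.

Let $V=e^{-U}$, and define
$$
\nu_d(dv)=\frac{\mathrm{pr}\{V\in dv,\,T(d)>t\}}{p},\qquad
m_0(z)=\int\frac{v\,\nu_0(dv)}{z+v},\qquad
m_1(z)=\int\frac{z\,\nu_1(dv)}{z+v}.
$$
Let $N_d$ be the total mass of $\nu_d$. Every subject who survives beyond $t$ is recruited, so A1, A2 and A4 give
$$
q_d(a)=m_d\{e^{\eta(a)}\},\qquad N_0=m_0(0),\qquad N_1=m_1(\infty),\qquad \theta=N_1/N_0. \tag{2}
$$

Under unrecorded confounding, the propensity scores that give correct inverse weights for survival to $t$ are
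$$
e_d(a)=\mathrm{pr}\{D^{pop}=d\mid A^{pop}=a,\,T(d)>t\}=q_d(a)/N_d .
$$
Both these scores and $\theta$ are therefore determined by $q$ and the two constants $N_0,N_1$.

## 3. Estimation under length-biased sampling and unrecorded confounding

### 3.1. Identification

The function $m_1$ is strictly increasing on $(0,\infty)$. Define $F=m_0\circ m_1^{-1}$ on $(0,N_1)$. By (2),
$$
q_0(a)=F\{q_1(a)\},
$$
a relation from which the trend has disappeared. Without confounding, the graph of $F$ is the line $q_0/N_0+q_1/N_1=1$. Confounding bends the graph but leaves it analytic, with intercepts $N_0$ and $N_1$.

**Theorem 1.** *Under A1–A5, the law of the data determines $N_0$ and $N_1$, and hence $e_0$, $e_1$ and $\theta$.*

**Proof.** See the Appendix.

For rates we need conditions C.1 and C.2 of the Appendix, which involve two constants $M$ and $\kappa$. They say that $U$ is bounded, that $\eta$ is bounded, Lipschitz and not nearly constant, and that a positive fraction of each treatment group is followed to the horizon.

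### 3.2. The exponent

Suppose that $U\in[u_-,u_+]$ with $u_-<u_+$. Define
$$
I=[z_-,z_+]=[e^{\min\eta},e^{\max\eta}],\qquad [v_-,v_+]=[e^{-u_+},e^{-u_-}],\qquad J=[-v_+,-v_-].
$$
The functions $m_d$ are evaluated on $I$ and are holomorphic off $J$. Let $\omega$ be the continuous function on the Riemann sphere that equals 1 on $I$, equals 0 on $J$, and is harmonic elsewhere. The exponent is
$$
\lambda=\lambda(\eta,u_-,u_+)=\min\{\omega(0),\omega(\infty)\}\in(0,1).
$$

To compute it, let $Q(x)=(x-z_-)(x-z_+)(x+v_-)(x+v_+)$. A constant multiple $w(z)$ of the Schwarz–Christoffel integral $\int_{z_+}^zQ^{-1/2}$ maps the closed upper half-plane onto a rectangle $[0,L]\times[0,\pi]$. It sends $I$ to the left side and $J$ to the right side. The point $\infty$ goes to the bottom side and $0$ to the top side. By reflection, $\omega=1-\operatorname{Re}w/L$, and so
$$
\lambda=1-\frac{\max\left(\int_0^{z_-}|Q|^{-1/2}dx,\ \int_{z_+}^\infty|Q|^{-1/2}dx\right)}{\int_{-v_-}^{z_-}|Q|^{-1/2}dx}. \tag{3}
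$$
If $u_-=u_+$, the denominator is infinite and we set $\lambda=1$. With this convention $\lambda$ is continuous in the four endpoints as long as $z_-<z_+$.

### 3.3. A known trend

Let $k=k(n)$ be the least positive integer with $e^{kL}\ge n^{1/2}$, and let $P(z)=\cosh[k\{L-w(z)\}]$. Let $a_-$ and $a_+$ be points where $\eta$ attains its minimum and its maximum. Between these points define
$$
g(a)=\pi^{-1}\operatorname{sign}(a_+-a_-)\,\eta'(a)\operatorname{Im}P\{e^{\eta(a)}\},
$$
and elsewhere set $g=0$. The weighted estimators are
$$
\check N_0=\frac{1}{nP(0)}\sum_{i=1}^n g(A_i)\hat W_{0i},\qquad
\check N_1=-\frac{1}{nP(\infty)}\sum_{i=1}^n g(A_i)\hat W_{1i},\qquad
\check\theta=\frac{\check N_1}{\check N_0}.
$$

Let $\mathcal P(\eta,u_-,u_+)$ be the set of laws that satisfy A1–A5, C.1 and C.2, have trend $\eta$, and have $U\in[u_-,u_+]$.

**Theorem 2.** *Fix $\eta$ satisfying C.1 and $u_-<u_+$. Then $\check\theta-\theta=O_p(n^{-\lambda/2})$ uniformly over $\mathcal P(\eta,u_-,u_+)$.*

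**Proof.** See the Appendix.

### 3.4. An unknown trend

One cannot substitute an estimate of $\eta$ into these weights. For example, if $U$ is independent of the lifetimes, the data depend on $\eta$ and the law of $U$ only through $E[\operatorname{expit}\{\eta(a)+U\}]$. The shape of $\eta$ is then not identified. We therefore fit the curve and ignore its parametrization.

Divide $[a_0,a_1]$ into $B=\lceil n^{1/2}\rceil$ equal bins and form the histograms
$$
\hat q_d(a)=\frac Bn\sum_{i=1}^n\hat W_{di}\,1(A_i\text{ lies in the bin of }a).
$$
For two functions $q,\tilde q:[a_0,a_1]\to\mathbb R^2$, define
$$
\Delta(q,\tilde q)^2=\int_{\mathbb R^2}\left|\int\{e^{i\xi^\top q(a)}-e^{i\xi^\top\tilde q(a)}\}\,da\right|^2\frac{d\xi}{(1+|\xi|^2)^4}.
$$
This is a kernel distance (Gretton et al., 2012) between the measures that the two functions induce on the plane.

A *candidate* is a list $\beta=(\eta,u_-,u_+,\nu_0,\nu_1)$ with the following properties. The trend $\eta$ satisfies C.1, and $-M\le u_-\le u_+\le M$. Each $\nu_d$ is a positive measure on $[e^{-u_+},e^{-u_-}]$ with mass in $[\kappa,1+e^{2M}]$. A candidate determines $q^\beta$ and $N_d(\beta)$ through (2), and $\lambda(\beta)$ through (3).

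Among the candidates that fit the data, we take one with the largest exponent:
$$
\hat\beta\in\arg\max\{\lambda(\beta):\Delta(q^\beta,\hat q)\le n^{-1/2}\log n\},\qquad
\hat\theta=N_1(\hat\beta)/N_0(\hat\beta). \tag{4}
$$
If none fits, we take a fixed candidate. Choosing the simplest model within a confidence set follows Donoho (1988). The estimator uses only the constants $M$ and $\kappa$.

**Theorem 3.** *Assume A1–A5, C.1 and C.2, and let $\epsilon>0$.*

*(a) At every fixed law, and for every interval $[u_-,u_+]\subset[-M,M]$ that contains $U$,*
$$
\hat\theta-\theta=O_p(n^{-\lambda/2+\epsilon}),\qquad\lambda=\lambda(\eta,u_-,u_+).
$$

*(b) There is $c=c(M,\kappa)>0$ such that $\hat\theta-\theta=O_p(n^{-c})$ uniformly over all the laws. Uniformly over those with $\lambda\ge\lambda_0>1/2$, the error is also $O_p(n^{1/2-\lambda_0+\epsilon})$.*

*(c) Fix $\eta_0$ satisfying C.1, an interval $[u_-,u_+]\subset[-M,M]$, and a positive sequence $r_n\to0$, however slow. Restrict (4) to candidates with this interval and with $\sup|\eta-\eta_0|\le r_n$. Then the error is $O_p(n^{-\lambda/2+\epsilon})$, with $\lambda=\lambda(\eta_0,u_-,u_+)$, uniformly over the laws that satisfy the same restrictions.*

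*The same bounds hold for $N_d(\hat\beta)-N_d$.*

**Proof.** See the Appendix.

The exponent $\lambda/2$ cannot be improved, either uniformly or law by law.

**Theorem 4.** *Fix $\eta$ satisfying C.1 and $-M\le u_-<u_+\le M$. Let $\mathcal P=\mathcal P(\eta,u_-,u_+)$, and let $\tilde\theta_n$ be any sequence of estimators.*

*(a) For a constant $c>0$ that does not depend on the estimators, and for all $n$,*
$$
\sup_{\mathcal P}\mathrm{pr}(|\tilde\theta_n-\theta|\ge cn^{-\lambda/2})\ge1/4 .
$$

*(b) If $r_n=o(n^{-\lambda/2})$, then at some fixed law in $\mathcal P$,*
$$
\limsup_{n\to\infty}\mathrm{pr}(|\tilde\theta_n-\theta|>r_n)\ge1/2 .
$$

*Both statements remain true if the data are $n$ uncensored incident cases $(A^{pop},D^{pop},T^{pop})$.*

**Proof.** See the Appendix.

Thus, law by law, a censored prevalent cohort with an unknown trend achieves the best exponent that can be guaranteed from a complete incident cohort with a known trend.

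## 4. Examples and limitations

Suppose that $\eta$ and $U$ have ranges centred at zero. Let the odds of treatment vary by a factor $\Gamma_\eta$ over calendar time and by a factor $\Gamma_U$ between subjects.

If $\Gamma_\eta=\Gamma_U$, the map $z\mapsto-z$ exchanges $I$ and $J$ and fixes $0$ and $\infty$. Hence $\lambda=1/2$: a trend exactly as strong as the unrecorded confounder gives the rate $n^{-1/4}$. For $\Gamma_\eta=10$ and $\Gamma_U=2$, formula (3) gives $\lambda\approx0.66$, a rate close to $n^{-1/3}$. As $\Gamma_U\to1$, the exponent approaches that of the parametric rate.

When $a_0>0$, both the trend and stationarity are needed. Take $U\equiv u$ and $\mathrm{pr}\{T(d)>s\}=c_de^{-s}$ for $s\ge a_0$, with $c_d\in(0,1]$, so that $\theta=c_1/c_0$. If $A^{pop}$ has density $f$, then the density of $(A,D,T)$ at $(a,d,s)$ is proportional to
$$
\frac{f(a)}{1+e^{\eta(a)+u}}\;e^{d\eta(a)}(e^u\theta)^d\,e^{-s}\,1(s>a).
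$$
This law depends on $(u,\theta)$ only through $e^u\theta$ if $\eta$ is constant. The same is true if incidence is unrestricted and $f$ is taken proportional to $1+e^{\eta+u}$. In either case every $\theta>0$ is compatible with the data.

The results rest on A1, which excludes calendar changes in prognosis other than through treatment, and on the additive logistic form in A4. The estimator (4) solves a non-convex problem, and we give no algorithm, simulation study or confidence interval for it. For a wholly unknown trend, Theorems 3(b) and 4(a) place the uniform exponent between $\max(c,\lambda-1/2)$ and $\lambda/2$. We have not determined its value.

## Appendix

Theorems 2–4 use the following conditions, for constants $M\ge1$ and $0<\kappa\le e^{-t-1}/\{4(1+e^{2M})\}$.

* **C.1.** The trend has Lipschitz constant at most $M$, with $|\eta|\le M$ and $\max\eta-\min\eta\ge1/M$. Also $|U|\le M$.
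* **C.2.** We have $\mathrm{pr}(D=d,Y>t)\ge\kappa$ for $d=0,1$, and $\mathrm{pr}(Y-A>t-a_0)\ge\kappa$.

Each treatment has conditional probability at least $(1+e^{2M})^{-1}$, and $\kappa\le\int q_d\le1$. Hence $\kappa\le N_d\le1+e^{2M}$. In particular, the true law defines a candidate, and error bounds for $N_0$ and $N_1$ carry over to $\theta$. We write $\lesssim$ for an inequality up to a constant that is uniform in $n$ and over the laws or candidates considered.

Bitouzé, Laurent & Massart (1999) prove that, for an absolute constant $c_0$,
$$
\mathrm{pr}\left\{n^{1/2}\sup_s\ \mathrm{pr}(R>s)\,|\hat S_C(s)-S_C(s)|>x\right\}\le2.5\,e^{-2x^2+c_0x}.
$$
With C.2 this gives, uniformly over the laws,
$$
W_{di}\le1/\kappa,\qquad|\hat W_{di}-W_{di}|\le\zeta_nW_{di}\ \text{ for all }d,i,\qquad\zeta_n=O_p(n^{-1/2}). \tag{5}
$$

We also use Cauchy's formula in the following form. Let $f$ be holomorphic in the upper half-plane, continuous on its closure including $\infty$, and real on the real axis outside a compact interval $E$. Then $f$ extends by reflection to the complement of $E$, and
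$$
f(z)=f(\infty)+\frac1\pi\int_E\frac{\operatorname{Im}f(x)}{x-z}\,dx. \tag{6}
$$

### Proof of Theorem 1

The functions $m_d$ are holomorphic for $\operatorname{Re}z>0$, where their integrands are bounded by 1. On $(0,\infty)$ we have $m_1'>0$ and $m_0>0$. By dominated convergence, $m_1$ increases from 0 to $N_1$ and $m_0$ decreases from $N_0$ to 0. Thus $F$ is real-analytic and positive on $(0,N_1)$, with $F(0+)=N_0$ and $F(N_1-)=0$.

Suppose that a second model, marked by tildes, gives the same law of the data. By (1) and continuity, $\tilde q=q$. So $F=\tilde F$ on the range of $q_1$, which is a non-degenerate interval by A4. By analyticity, $F=\tilde F$ on $(0,\min(N_1,\tilde N_1))$.

The limit at zero gives $N_0=\tilde N_0$. If $N_1<\tilde N_1$, then $\tilde F(N_1)=0$, which contradicts positivity. The reverse inequality is excluded in the same way. ∎

### Proof of Theorem 2

The function $P$ serves as a damping factor, as in Carleman's formula for analytic continuation. It is real on the real axis outside $I$. It satisfies $|P|\le e^{kL}$ everywhere and $|P|\le1$ on $J$. At $z=0$ and $z=\infty$,
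$$
|P(z)|=\cosh\{kL\omega(z)\}\ge n^{\lambda/2}/2 .
$$

The substitution $x=e^{\eta(a)}$ is valid for Lipschitz $\eta$ without monotonicity, and gives
$$
\int g\,q_d\,da=\frac1\pi\int_I\frac{\operatorname{Im}P(x)}{x}\,m_d(x)\,dx .
$$
Apply (6) to $P$, and use $v/\{x(x+v)\}=1/x-1/(x+v)$. This yields
$$
\int g\,q_0\,da=\int\{P(0)-P(-v)\}\,\nu_0(dv),\qquad
\int g\,q_1\,da=\int\{P(-v)-P(\infty)\}\,\nu_1(dv).
$$
These equal $N_0P(0)+O(1)$ and $-N_1P(\infty)+O(1)$, respectively.

Since $|g|\le Me^{kL}\lesssim n^{1/2}$, equations (1) and (5) and Chebyshev's inequality give
$$
n^{-1}\sum_ig(A_i)\hat W_{di}=\int g\,q_d\,da+O_p(1).
$$
Dividing by $P(0)$ or by $-P(\infty)$ gives $\check N_d-N_d=O_p(n^{-\lambda/2})$ uniformly. ∎

### Proof of Theorem 3

Give the set of candidates the topology of uniform convergence of $\eta$, convergence of $u_\pm$, and weak convergence of $\nu_d$. It is compact and metrizable. The maps $\beta\mapsto q^\beta$, $N_d(\beta)$ and $\lambda(\beta)$ are continuous, the first in the supremum norm. A measurable maximizer in (4) therefore exists.

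The proof uses three lemmas. The first shows that the true candidate fits the data. The second shows that candidates with a small discrepancy have nearly the same arc. The third carries this agreement from the arc to the intercepts.

**Lemma 1.** *Uniformly over the laws, $\Delta(\hat q,q)=O_p(n^{-1/2})$.*

*Proof.* Let $q^\circ$ be the histogram formed with $W_{di}$ in place of $\hat W_{di}$, and let $\bar q=Eq^\circ$. The function $q$ is bounded and Lipschitz. Hence
$$
\|\bar q-q\|_\infty\lesssim n^{-1/2},\qquad E\|q^\circ-\bar q\|_2^2\lesssim B/n\lesssim n^{-1/2}.
$$
By (5), $\|\hat q-q^\circ\|_2=O_p(n^{-1/2})$. It follows that $\|\hat q-q\|_2^2=O_p(n^{-1/2})$.

For each $\xi$, the vector $Z(\xi)=\int e^{i\xi^\top q}(q^\circ-\bar q)\,da$ is a centred average of $n$ independent, uniformly bounded variables. So $E|Z(\xi)|^2\lesssim1/n$. Taylor's formula gives
$$
\left|\int(e^{i\xi^\top\hat q}-e^{i\xi^\top q})\,da\right|
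\le|\xi|\{|Z(\xi)|+\|\hat q-q^\circ\|_1+\|\bar q-q\|_1\}+\tfrac12|\xi|^2\|\hat q-q\|_2^2 .
$$
Square this and integrate. The result follows because $(|\xi|^2+|\xi|^4)(1+|\xi|^2)^{-4}$ is integrable on $\mathbb R^2$. ∎

We next record some bounds that are uniform over candidates. In the variable $y=z/(1+z)$, the integrand of $m_1$ is $y/\{y+v(1-y)\}$. On a fixed convex complex neighbourhood of $[0,1]$, both $m_d$ are therefore holomorphic and bounded, and $\operatorname{Re}(dm_1/dy)\gtrsim1$. There $|m_1(y)-m_1(y')|\gtrsim|y-y'|$.

Consequently, for a fixed $r>0$, the function $F$ extends holomorphically and boundedly to the $r$-neighbourhood of $[0,N_1]$. On $[0,N_1]$ itself, $-F'\gtrsim1$.

Let $K$ be the range of $q_1$. Its length, and its distances from $0$ and $N_1$, are bounded below. For small $\delta>0$ write $\bar\delta=\delta\log^{11}(1/\delta)$.

**Lemma 2.** *There is $\delta_0=\delta_0(M,\kappa)>0$ with the following property. Suppose that two candidates satisfy $\Delta(q^\beta,q^{\tilde\beta})\le\delta\le\delta_0$. Then the endpoints of $K$ and $\tilde K$ differ by $O(\delta^{1/5})$, we have $K\subset(0,\tilde N_1)$, and*
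$$
\sup_K|F-\tilde F|\le\bar\delta .
$$

*Proof.* Write $q=q^\beta$ and $\tilde q=q^{\tilde\beta}$. Let $\Phi$ be four times continuously differentiable and supported in a fixed bounded subset of the plane. Fourier inversion and the Cauchy–Schwarz inequality give
$$
\left|\int\{\Phi(q)-\Phi(\tilde q)\}\,da\right|\lesssim\delta\|\Phi\|_{C^4}. \tag{7}
$$
Let $\chi$ be a fixed smooth cutoff equal to 1 on $[0,1+e^{2M}]$.

Suppose that a point of one of $K,\tilde K$ has distance at least $\rho\in(0,1]$ from the other. Take $\Phi(x_0,x_1)$ to be $\chi(x_0)$ times a bump in $x_1$ of radius $\rho$ about that point. Since $q$ and $\tilde q$ are Lipschitz, (7) gives $\rho\lesssim\delta\rho^{-4}$. This proves the first assertion, and the second follows for small $\delta_0$.

The function $H=F-\tilde F$ is bounded and holomorphic on the $r$-neighbourhood of $K$. By Bernstein's theorem on geometric approximation of analytic functions, there is a real polynomial $b$ of degree at most $j\asymp\log(1/\delta)$ with $\sup_K|H-b|\le\delta$. Write $\|b\|=\sup_K|b|$. Markov's inequality gives $\sup_K|b^{(l)}|\lesssim j^{2l}\|b\|$ for $l\le4$. Both results are in DeVore & Lorentz (1993).

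Extend $b$ from $K$ to a function supported in the $r/2$-neighbourhood of $K$, with $C^4$ norm $\lesssim j^8\|b\|$. Take
$$
\Phi(x_0,x_1)=\chi(x_0)\,b(x_1)\{x_0-\tilde F(x_1)\}.
$$
Then $\Phi(\tilde q)=0$ and $\Phi(q)=b(q_1)H(q_1)$. By (7),
$$
\int b(q_1)^2\,da\le\left|\int b(q_1)H(q_1)\,da\right|+\delta\|b\|\lesssim\delta j^8\|b\|.
$$
The function $|b(q_1)|$ has maximum $\|b\|$ and Lipschitz constant $\lesssim j^2\|b\|$. So the left side is $\gtrsim j^{-2}\|b\|^2$. Hence $\|b\|\lesssim\delta j^{10}$, which proves the last assertion. ∎

**Lemma 3.** *Let $\beta_n$ and $\tilde\beta_n$ converge to the same candidate $\beta^*$, and let $\Delta(q^{\beta_n},q^{\tilde\beta_n})\le\delta_n$, where $0<\delta_n\to0$. Then, for every $\epsilon>0$ and all large $n$,*
$$
\max_d|N_d(\beta_n)-N_d(\tilde\beta_n)|\le\delta_n^{\lambda(\beta^*)-\epsilon}.
$$

*Proof.* Write $\lambda^*=\lambda(\beta^*)$. It suffices to prove the bound with $4\epsilon$ in place of $\epsilon$, for $\epsilon<\lambda^*/4$.

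Choose a compact interval $I'$ in the interior of $I^*$, and a compact interval $J'\subset(-\infty,0)$ whose interior contains $J^*$. Let $\omega$ be the harmonic function of the pair $(I',J')$. By continuity of (3), we can arrange that $\omega(0),\omega(\infty)\ge\lambda^*-\epsilon$. For large $n$ we have $I'\subset I_n$. Both $m_{d,n}$ and $\tilde m_{d,n}$ converge to $m_d^*$ uniformly on compact subsets of the sphere minus $J'$.

We work in the coordinate $y=1/(z+v_0)$, where $-v_0\in J'$, and keep the same names for functions and sets. The set $\Omega=\{\omega>\epsilon\}$ is then bounded, and its closure avoids $J'$.

The non-constant function $m_1^*$ has finitely many critical points $y_1,\dots,y_l$ in $\bar\Omega$. None corresponds to $z\in[0,\infty]$, because there
$$
\frac{dm_1^*}{dy}=-\int v\left(\frac{z+v_0}{z+v}\right)^2\nu_1^*(dv)<0 .
$$
Let $G$ be $\Omega$ with the closed discs of a small radius $\rho$ about these points removed. With $d_\Omega$ the diameter of $\Omega$, put
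$$
\psi(y)=\omega(y)-\epsilon-\sum_{j=1}^l\frac{\log(d_\Omega/|y-y_j|)}{\log(d_\Omega/\rho)} .
$$
This function is harmonic on $G\setminus I'$, is at most 1 on $I'$, and is at most 0 on $\partial G$. Fix $\rho$ so small that the discs avoid $z\in[0,\infty]$ and that $\psi\ge\lambda^*-3\epsilon$ at $z=0$ and $z=\infty$.

*Matching the parametrizations.* The function $m_1^*$ has no critical point on the compact set $\bar G$. So there is $s>0$ such that
$$
|m_1^*(y')-m_1^*(y)|\gtrsim|y'-y|\qquad(y\in\bar G,\ |y'-y|\le s),
$$
with all these discs contained in a compact set that avoids $J'$. By Rouché's theorem, for large $n$ and every $y\in\bar G$, the equation
$$
\tilde m_{1,n}(y')=m_{1,n}(y)
$$
has exactly one root $y'=\phi_n(y)$ in $|y'-y|<s$, and this root is simple. Thus $\phi_n$ is holomorphic on $G$ and continuous on $\bar G$. It tends uniformly to the identity. By uniqueness and symmetry under conjugation, it is real at real points.

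*Continuation.* Let $h_n=\tilde m_{0,n}\circ\phi_n-m_{0,n}$. For large $n$, $|h_n|\le1$ on $\bar G$. For $y\in I'$, the point $\phi_n(y)$ corresponds to a positive $z$. Hence
$$
h_n(y)=(\tilde F_n-F_n)\{m_{1,n}(y)\}\qquad(y\in I'),
$$
and Lemma 2 gives $|h_n|\le\bar\delta_n$ on $I'$.

The function $\log|h_n|-\psi\log\bar\delta_n$ is subharmonic on $G\setminus I'$ and non-positive on its boundary. By the maximum principle,
$$
|h_n|\le\bar\delta_n^{\,\lambda^*-3\epsilon}\quad\text{at }z=0\text{ and }z=\infty .
$$

*The intercepts.* Both $m_{1,n}$ and $\tilde m_{1,n}$ vanish at $z=0$, so $\phi_n$ fixes that point. The value of $h_n$ there is $N_0(\tilde\beta_n)-N_0(\beta_n)$.

The point $z=\infty$ has coordinate $y=0$. Both $m_{0,n}$ and $\tilde m_{0,n}$ vanish there, and $dm_0^*/dy=\int v\,\nu_0^*(dv)>0$. In the coordinate $y$ we therefore have $|\phi_n(0)|\lesssim|\tilde m_{0,n}\{\phi_n(0)\}|=|h_n(0)|$. It follows that
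$$
|N_1(\beta_n)-N_1(\tilde\beta_n)|=|\tilde m_{1,n}\{\phi_n(0)\}-\tilde m_{1,n}(0)|\lesssim|h_n(0)| .
$$
Constants and logarithms are absorbed by one more factor $\delta_n^{-\epsilon}$. ∎

We now prove the theorem. Let $\beta$ be the true candidate and $\delta_n=2n^{-1/2}\log n$. By Lemma 1, with probability tending to one uniformly over the laws, $\beta$ satisfies the constraint in (4). On that event,
$$
\Delta(q^{\hat\beta},q^\beta)\le\delta_n,\qquad\lambda(\hat\beta)\ge\lambda(\beta). \tag{8}
$$
The rest of the argument is deterministic.

*Part (a).* Fix $\beta$. Suppose that, along a subsequence, there are candidates $\tilde\beta_n$ that satisfy (8) in place of $\hat\beta$ and have
$$
\max_d|N_d(\tilde\beta_n)-N_d(\beta)|>\delta_n^{\lambda(\beta)-\epsilon}. \tag{9}
$$
Pass to a further subsequence along which $\tilde\beta_n\to\beta^*$. The limit need not be $\beta$, but $\lambda(\beta^*)\ge\lambda(\beta)$ and $\Delta(q^{\beta^*},q^\beta)=0$.

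Letting $\delta\to0$ in Lemma 2 shows that $F^*=F$ on $K$. The proof of Theorem 1 then gives $N_d(\beta^*)=N_d(\beta)$. Also $\Delta(q^{\tilde\beta_n},q^{\beta^*})\le\delta_n$ by the triangle inequality. Lemma 3, applied to $\tilde\beta_n$ and the constant sequence $\beta^*$, contradicts (9). This proves (a).

*Part (b).* Let $\tilde\beta$ satisfy (8), and put $N=\min(N_1,\tilde N_1)$. The function $H=F-\tilde F$ is bounded and holomorphic on the $r$-neighbourhood of $[0,N]$, and $|H|\le\bar\delta_n$ on $K$.

The length of $K$ is bounded below and $N$ is bounded above. By Harnack's inequality, the harmonic measure of $K$ in this neighbourhood is at least some $c'=c'(M,\kappa)>0$ on $[0,N]$. The two-constants theorem (Ransford, 1995, §4.3) gives $|H|\lesssim\bar\delta_n^{\,c'}$ on $[0,N]$. Now $H(0)=N_0-\tilde N_0$. Also $|N_1-\tilde N_1|\lesssim|H(N)|$, since $-F'$ and $-\tilde F'$ are bounded below. This proves the first claim.

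For the second claim, enlarge $J$ and $\tilde J$ by a small fixed amount, and replace $\tilde I$ by $\tilde m_1^{-1}(K)\subset(0,\infty)$. Let $\omega$ and $\tilde\omega$ be the resulting harmonic functions. By Lemma 2 and uniform continuity of (3), both are at least $\lambda_0-\epsilon$ at $0$ and $\infty$, for large $n$. Take $\epsilon<1/4$ and consider the compact set
$$
X=\{(z,\tilde z):\ \omega(z)\ge\epsilon,\ \tilde\omega(\tilde z)\ge\epsilon,\ m_1(z)=\tilde m_1(\tilde z)\}.
$$
The intervals range over a compact non-degenerate family. So on $X$ the points $z$ and $\tilde z$ stay a fixed distance from $J$ and $\tilde J$, and $m_0(z)-\tilde m_0(\tilde z)$ is uniformly bounded.

Off $J$, the function $m_1$ takes values in $(0,N_1)$ only on the positive axis. Indeed, $\operatorname{Im}m_1(z)$ has the sign of $\operatorname{Im}z$, while $m_1\le0$ between $J$ and 0, and $m_1\ge N_1$ to the left of $J$. The same holds for $\tilde m_1$. Hence, on $X$, $z\in I$ if and only if $\tilde z\in\tilde I$. At such points $|m_0(z)-\tilde m_0(\tilde z)|\le\bar\delta_n$ by Lemma 2.

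Define the upper semicontinuous function
$$
\Psi(z,\tilde z)=\log|m_0(z)-\tilde m_0(\tilde z)|-\{\omega(z)+\tilde\omega(\tilde z)-1-\epsilon\}\log\bar\delta_n .
$$
It is bounded above by a constant at the points of $X$ where $z\in I$, $\omega(z)=\epsilon$ or $\tilde\omega(\tilde z)=\epsilon$. After a Möbius change of each coordinate, the rest of $X$ is a bounded analytic set of pure dimension one in an open subset of $\mathbb C^2$, on which $\Psi$ is plurisubharmonic. Such a function is bounded on such a set by its supremum over the boundary (Chirka, 1989). So $\Psi$ is bounded above on all of $X$.

Evaluating at $(0,0)\in X$ gives $|N_0-\tilde N_0|\lesssim\bar\delta_n^{\,2\lambda_0-1-3\epsilon}$. The symmetry
$$
(d,\eta,U,z)\mapsto(1-d,-\eta,-U,1/z) \tag{10}
$$
preserves $\Delta$ and $\lambda$, and gives the same bound for $N_1$. Since $\epsilon$ can be taken arbitrarily small, (b) follows.

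*Part (c).* Take any sequences of true candidates $\beta_n$ and fitted candidates $\tilde\beta_n$ that obey the restrictions and have $\Delta(q^{\beta_n},q^{\tilde\beta_n})\le\delta_n$. Every subsequence has a further subsequence along which they converge, to $\beta^*$ and $\tilde\beta^*$ say. The two limits have the same trend $\eta_0$, the same interval, and zero discrepancy.

Thus $m_1^*(e^{\eta_0})$ and $\tilde m_1^*(e^{\eta_0})$ have the same distribution under Lebesgue measure on $[a_0,a_1]$. Both $m_1^*$ and $\tilde m_1^*$ are continuous and strictly increasing, so comparing quantiles shows that they agree on $I$. By Lemma 2, so do $m_0^*$ and $\tilde m_0^*$. Uniqueness of the Stieltjes transform gives $\beta^*=\tilde\beta^*$.

Lemma 3 now bounds the error by $\delta_n^{\lambda-\epsilon}$ along the subsequence. The sequences were arbitrary, so this bound holds uniformly for large $n$. ∎

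### Proof of Theorem 4

By (10), and because $\theta$ is bounded away from zero and infinity, we may assume that $\lambda=\omega(0)$.

*A family of laws.* Let $V$ be uniform on $[v_-,v_+]$ and let $C$ be standard exponential. Let $f_+$ be the density of $t$ plus a standard exponential variable, and let $f_-$ be the uniform density on $(0,t)$. For a function $\varphi$ with $|\varphi|\le1/4$, let $T(1)$ and $T(0)$ be independent given $V=v$, with respective densities
$$
\tfrac12f_++\tfrac12f_-,\qquad\{\tfrac12+\varphi(v)\}f_++\{\tfrac12-\varphi(v)\}f_- .
$$
Generate onset and treatment by A1, A2 and A4. The upper bound on $\kappa$ ensures that these laws belong to $\mathcal P$.

Put
$$
h_\varphi(z)=E\left\{\frac{V\varphi(V)}{z+V}\right\},\qquad\pi_0(z)=E\left(\frac V{z+V}\right).
$$
Then $\theta=1/\{1+2h_\varphi(0)\}$. With $z=e^{\eta(a)}$, the density of $(A^{pop},D^{pop},T^{pop})$ at $(a,0,s)$ is
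$$
\{\pi_0(z)/2+h_\varphi(z)\}f_+(s)+\{\pi_0(z)/2-h_\varphi(z)\}f_-(s).
$$
Both coefficients are at least $\pi_0(z)/4\gtrsim1$. The density at $(a,1,s)$ does not depend on $\varphi$.

The densities for $\varphi$ and $\varphi'$ therefore have ratio $1+O(\sup_I|h_{\varphi-\varphi'}|)$. This remains true after conditioning on recruitment, and censoring cannot increase Hellinger distance. For prevalent or incident data, the total variation distance between the laws of $n$ observations is thus
$$
\mathrm{TV}_n(\varphi,\varphi')\lesssim n^{1/2}\sup_I|h_{\varphi-\varphi'}|. \tag{11}
$$

*The perturbation.* For an integer $k\ge1$, consider
$$
\gamma_k(z)=e^{-kL}\cosh\{kw(z)\}\,\{\cosh w(z)-\cosh w(\infty)\}.
$$
It is bounded uniformly in $k$, is real on the real axis outside $J$, and vanishes at infinity. By (6), there are a constant $c>0$ and functions $\varphi_k$ with $|\varphi_k|\le1/4$ and $h_{\varphi_k}=c\gamma_k$.

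On $I$ we have $|\gamma_k|\lesssim e^{-kL}$. The points $w(0)$ and $w(\infty)$ lie on the top and bottom sides of the rectangle, so $\cosh w(0)\le-1$ and $\cosh w(\infty)\ge1$. Hence $|\gamma_k(0)|\ge e^{-kL\lambda}$.

Take $k=k(n)$ as in Section 3.3. Suppose that two members of the family satisfy $\varphi-\varphi'=b\,\varphi_{k(n)}$, with $0<b\le1$. Then, by (11), for constants $c_1,c_2>0$,
$$
|\theta-\theta'|\ge c_1b\,n^{-\lambda/2},\qquad\mathrm{TV}_n(\varphi,\varphi')\le c_2b. \tag{12}
$$
No estimate is at distance less than $|\theta-\theta'|/2$ from both values. The two error probabilities therefore sum to at least $1-c_2b$. Taking $\varphi'=0$ and $b=\min\{1,1/(2c_2)\}$ proves (a).

*A fixed law.* For (b) we use the randomization argument for individual lower bounds (Antos, Györfi & Kohler, 2000). Choose $n_1<n_2<\cdots$ such that $c_12^{-j}n_j^{-\lambda/2}>2r_{n_j}$. For $\sigma\in\{0,1\}^{\mathbb N}$ put
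$$
\varphi_\sigma=\sum_{j\ge1}\sigma_j2^{-j}\varphi_{k(n_j)},\qquad
p_j(\sigma)=\mathrm{pr}_\sigma(|\tilde\theta_{n_j}-\theta_\sigma|>r_{n_j}).
$$
Then $|\varphi_\sigma|\le1/4$. By (12), two sequences that differ only in coordinate $j$ have values of $p_j$ that sum to at least $1-c_22^{-j}$.

Let the coordinates of $\sigma$ be independent fair coins. Then $Ep_j(\sigma)\ge(1-c_22^{-j})/2$. Fatou's lemma, applied to $1-p_j$, gives $E\{\limsup_jp_j(\sigma)\}\ge1/2$. Some $\sigma$ therefore has $\limsup_jp_j(\sigma)\ge1/2$, which proves (b). ∎
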